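\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{Concentration beyond Log-Concavity:\\ Localization, Thin Shells, and the Threshold Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

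\begin{abstract}
A measure is log-concave exactly when its localization function, the normalized posterior covariance of Gaussian denoising, is at most one at every noise level. How large can localization become before concentration of measure is lost? We show that the answer is two. Let a centered measure on $\R^d$ have covariance at most the identity, and localization at most $K<2$ at all signal-to-noise ratios (SNR) up to one. We prove that its squared norm has variance at most $d^{1+o(1)}$, and that after adding unit noise every $1$-Lipschitz function has variance at most $d^{o(1)}$. Thus the thin-shell and Kannan--Lov\'asz--Simonovits bounds hold, up to a subpolynomial factor, for measures that may never become log-concave under smoothing. The average localization, and with it the multi-scale complexity of the denoising chain, is at most $d^{o(1)}$ times that of a standard Gaussian. At $K=2$ all three conclusions fail by powers of $d$. The proof replaces the covariance process of stochastic localization by a weighted covariance, which charges each part of the variance according to the SNR at which it is resolved.
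\end{abstract}

\section{Introduction}

\citet{ldk} measure the difficulty of denoising $X\sim\mu$ at SNR $r$ by the \emph{localization function} and its survival function,
\begin{align*}
Y_r:=rX+Z,\qquad L_r(y):=\big\|\Cov[rX\mid Y_r=y]\big\|_{\op},\qquad s_r(u):=\PP\big(L_r(Y_r)>u\big),
\end{align*}
where $Z\sim\mathcal N(0,I_d)$ is independent of $X$. The level $u=1$ organizes their analysis. The measure $\mu$ is log-concave exactly when $s_r(1)=0$ for all $r$, and mass above this level can make their diffuse-then-denoise process expand. In their examples the measure is given and the survival function is computed from it.

We ask the reverse question. Suppose the survival function may extend past one, but stops at a fixed level $K$. What does this force on the data? For $K=1$ it forces a great deal in high dimensions: an isotropic log-concave vector lies in a thin shell, and its Lipschitz functions concentrate. It is not clear that any of this should survive for $K=1.01$. The smoothed measure may then fail to be log-concave at every scale, and the usual estimates multiply the losses from these scales into a power of $d$.

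\paragraph{Concentration: A Threshold at Two.}
Let $\cL_K(d)$ consist of the centered measures on $\R^d$ with $\Cov(X)\preceq I_d$ and $s_r(K)=0$ for all $0<r\le1$. Theorems~\ref{thm:conc}, \ref{thm:complexity} and \ref{thm:two} give the following worst-case behavior over this class, for fixed $K$ and $d\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
 & & $1\le K<2$ & $K=2$\\
\hline
Lipschitz functions & $\sup_{f\ 1\text{-Lipschitz}}\Var f(X+Z)$ & $d^{o(1)}$ & $\ge d/240$\\
Thin shell & $\Var\|X\|^2$ & $d^{1+o(1)}$ & $\ge d^2/12$\\
Average localization & $\sup_{r\le1}\E L_r(Y_r)/r^2$ & $d^{o(1)}$ & $\ge\sqrt d/60$\\
\hline
\end{tabular}
\end{center}
The exponents do not move at all between $K=1$ and $K=2$. At $K=2$ the first one jumps to the largest value that the covariance bound allows.

\paragraph{Why Two: Quadratic Features.}
Write $t=r^2$. If localization is at most $K$, the posterior variance of any feature of $X$ decays no faster than $t^{-K}$. At low SNR, the natural estimator of a quadratic feature such as $\|X\|^2$ has squared error proportional to $t^{-2}$. So a quadratic feature can reveal itself only if $K\ge2$. This suggests the threshold but does not prove it. The feature might have been revealed much earlier by other statistics of the data, of arbitrarily high degree. The main work is to show that, below two, essentially nothing can be learned about $X$ until the SNR is close to one.

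\paragraph{Weighted Covariance: Absorbing the Loss.}
For log-concave measures, \citet{chen} proved that the posterior covariance $A_t$ grows at most polynomially in $t$. His proof uses the Poincar\'e inequality of the posterior, with constant $1/t$. For $K>1$, variance that is resolved at a later time $s$ enters the corresponding estimate with an extra factor $(s/t)^{K-1}$, and the argument no longer closes. We put this factor into the matrix being tracked:
\begin{align*}
A_t=\int_t^\infty\E_tA_s^2\dd s\qquad\text{is replaced by}\qquad\Omega_t:=\int_t^\infty s^{a-1}\,\E_tA_s^2\dd s,\qquad K<a<2.
\end{align*}
The condition $a>K$ lets $\Omega_t$ control quadratic forms, and $a<2$ makes it finite. We show that the fluctuations of $\Omega_t$ are controlled by $\Omega_t$ itself. This gives polynomial growth, and polynomial growth in turn forces the growth rate to be small.

\subsection{Preliminaries and Notations}
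We write $\|\cdot\|$ for the Euclidean norm, $\osc(g)=\sup g-\inf g$, and
\begin{align*}
\Lambda(x):=\sqrt{\log(16x)\,\log\log(16x)},\qquad x\ge1,
\end{align*}
so that $e^{C\Lambda(d)}=d^{o(1)}$. Constants $C,c>0$ depend only on $K$ and may change from line to line. If $p_\sigma$ is the density of $X+\sigma Z$ and $r=1/\sigma$, then \citep[Proposition~3]{ldk}
\begin{align}\label{eq:curv}
\sigma^2\nabla^2\log p_\sigma(x)=\Cov[rX\mid Y_r=rx]-I_d.
\end{align}
The function $L_r$ is continuous and $Y_r$ has full support, so $s_r(K)=0$ means that $L_r(y)\le K$ for every $y$. The multi-scale complexity of \citet{ldk} is $h_\mu(\delta,r):=\int_{1-\delta}^\infty s_r(u)\dd u$ for $0<\delta\le1$. It is largest at $\delta=1$, where it equals $\E L_r(Y_r)$.

\subsection{Related Work}
For log-concave measures, a dimension-free bound on the variance of Lipschitz functions is equivalent to the conjecture of \citet{kls}, by a theorem of \citet{milman}. Thin-shell concentration goes back to \citet{klartag07}. Stochastic localization \citep{eldan,lv} led to the bound $e^{C\Lambda(d)}$ of \citet{chen}, and then to much stronger results, including \citet{kl22,klartag23} and the optimal thin-shell estimate \citep{kl25,ck}. We do not improve on these for $K=1$. We extend Chen's bound to the largest possible range of $K$. From this literature we take the trace-power potential, the idea of proving polynomial growth, and the device of sorting a symmetric tensor by its largest eigenvalue \citep{eldan,lv,chen,guan}. Weighting the variance of linear functions by scale also occurs, with the opposite bias, in the $H^{-1}$ estimates of \citet{kl22}.

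Bounds on the posterior covariance at all scales are the input to localization schemes \citep{ce}, the multiscale Bakry--\'Emery criterion \citep{bbd}, and Lipschitz estimates for heat-flow maps \citep{ms,bp}. High-probability versions govern the cost of diffusion samplers \citep{ccdr}. Closest to our hypothesis, \citet{hlsz} assume a Lipschitz score along the whole Ornstein--Uhlenbeck process, and bound the Poincar\'e constant by a power of the sub-Gaussian radius of the data. These functional inequalities come from integrating the assumed bound over the scales. On $\cL_K(d)$ that method gives $d^K$, which is no better than the trivial estimate $\Var f(X+Z)\le2d$. To our knowledge, even $\Var\|X\|^2=o(d^2)$ was not known on $\cL_K(d)$ for any fixed $K>1$.

\section{Bounded Localization: Concentration and Multi-Scale Complexity}\label{sec:main}

\subsection{Concentration: Lipschitz Functions and Thin Shells}

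\begin{definition}[Bounded Localization]
For $K\ge1$, the class $\cL_K(d)$ consists of the laws of random vectors $X\in\R^d$ such that
\begin{align*}
\E X=0,\qquad\Cov(X)\preceq I_d,\qquad L_r(y)\le K\quad\text{for all }0<r\le1,\ y\in\R^d.
\end{align*}
\end{definition}

The definition only involves noise at least as large as every standard deviation of the data. Nothing is assumed at finer scales, and $\mu$ may be discrete.

\begin{theorem}[Concentration below Two]\label{thm:conc}
Let $1\le K<2$ and $X\sim\mu\in\cL_K(d)$. There is a constant $C$, depending only on $K$, such that:
\begin{enumerate}
\item for every bounded Lipschitz $g$ and every $\gamma\in(0,1)$,
\begin{align*}
\Var g(X+Z)\le e^{C\Lambda(d/\gamma)}\,\E\|\nabla g(X+Z)\|^2+\gamma\,\osc(g)^2;
\end{align*}
\item for every $1$-Lipschitz $f$, $\Var f(X+Z)\le e^{C\Lambda(d)}$;
\item $\Var\|X\|^2\le d\,e^{C\Lambda(d)}$.
\end{enumerate}
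\end{theorem}

\begin{remark}
An isotropic vector in a thin shell has approximately Gaussian marginals in most directions \citep{abp,bobkov}. Hence the central limit theorem for convex bodies extends to the isotropic members of $\cL_K(d)$, for every $K<2$. We do not know whether the factor $e^{C\Lambda(d)}$, or the remainder in part 1, can be removed. Our proof uses the bound on $L_r(y)$ at all $y$, including atypical ones.
\end{remark}

\subsection{Multi-Scale Complexity: From Worst Case to Average Case}

A standard Gaussian has $L_r\equiv r^2/(1+r^2)$. Our hypothesis allows $L_r$ to be of order one however small $r$ is. The next result shows that this can only happen at rare locations.

\begin{theorem}[Gaussian-Order Complexity]\label{thm:complexity}
Let $1\le K<2$ and $\mu\in\cL_K(d)$. For all $0<r\le1$ and $0<\delta\le1$,
\begin{align*}
h_\mu(\delta,r)\le\E L_r(Y_r)\le e^{C\Lambda(d)}\,r^2.
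\end{align*}
\end{theorem}

\begin{remark}
Theorem~4 of \citet{ldk} gives a net contraction of the infinitesimal diffuse-then-denoise step, for small perturbations in their class $\mathcal M(\mu_t,M)$, whenever $Mh_\mu(\delta,r)<\delta$ for some $\delta$. By Theorem~\ref{thm:complexity}, this holds for all $M<e^{-C\Lambda(d)}r^{-2}$. So a bottleneck for bounded $M$ cannot occur at an SNR that is polynomially small in $d$.
\end{remark}

\section{Weighted Covariance: Growth and Self-Improvement}\label{sec:weighted}

Throughout this section, fix $1\le K<2$ and $\mu\in\cL_K(d)$, and put
\begin{align*}
a:=1+K/2\in[3/2,2),\qquad\eps:=2-a=a-K\in(0,1/2],\qquad b:=\eps/3.
\end{align*}

\subsection{Observation Process}
Let $W:=X+Z$, and let $\theta_t:=tW+B_t$ for an independent Brownian motion $B$. Write $(\cF_t)$ for the filtration of $\theta$, and $\E_t,\Var_t,\Cov_t$ for conditioning on $\cF_t$. The conditional law of $W$ is $\nu_{t,\theta_t}$, where
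\begin{align*}
\nu_{t,\theta}(\mathrm dw)\propto\exp\big(\langle\theta,w\rangle-t\|w\|^2/2\big)\,p_1(w)\dd w.
\end{align*}
Let $m_t$, $A_t$ and $T_t$ be its mean, covariance and tensor of third central moments. We also regard them as functions of $(t,\theta)$, and then $\nabla_\theta m=A$ and $\nabla_\theta A=T$. We use the standard filtering equation \citep{ls}: the process $\widetilde B_t:=\theta_t-\int_0^tm_s\dd s$ is an $(\cF_t)$-Brownian motion, and
\begin{align}\label{eq:filter}
\mathrm d\,\E_tg(W)=\big\langle\Cov_t(g(W),W),\mathrm d\widetilde B_t\big\rangle\quad\text{for bounded }g,\qquad\mathrm dm_t=A_t\dd\widetilde B_t.
\end{align}

For $t>0$ put $r^2=t/(1+t)$, so that $r\theta_t/t$ has the law of $Y_r$. Applying \eqref{eq:curv} to both $X$ and $W$ gives
\begin{align}\label{eq:transfer}
\Cov[rX\mid Y_r=r\theta/t]-I_d=(1+t)\big(tA(t,\theta)-I_d\big).
\end{align}
Since $r<1$ and $p_1>0$, it follows that
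\begin{align}\label{eq:hyp}
0\prec A(t,\theta)\preceq(K/t)\,I_d\qquad\text{for all }t>0,\ \theta\in\R^d.
\end{align}
By \eqref{eq:filter}, $\E_tA_s-\E_tA_{s'}=\E_t(m_{s'}-m_s)^{\otimes2}=\int_s^{s'}\E_tA_u^2\dd u$ for $t\le s\le s'$. Letting $s'\to\infty$,
\begin{align}\label{eq:resolve}
\E_tA_s=\int_s^\infty\E_tA_u^2\dd u.
\end{align}

The first proposition is the standard consequence of \eqref{eq:hyp}; see \citet{ce} for part 1 and \citet{ko} for the duality behind part 2.

\begin{proposition}[Conservation of Variance]\label{prop:conserve}
Let $0<t\le s$.
\begin{enumerate}
\item For $g\in L^2(\nu_{t,\theta_t})$, $\Var_tg(W)\le(s/t)^K\,\E_t\Var_sg(W)$.
\item For bounded Lipschitz $f$, $\Var_tf(\theta_s)\le s\,(s/t)^K\,\E_t\|\nabla f(\theta_s)\|^2$.
\end{enumerate}
\end{proposition}

\subsection{Weighted Covariance: Quadratic Forms}

\begin{definition}[Weighted Covariance]
For $t\ge0$, let $\displaystyle\Omega_t:=\int_t^\infty s^{a-1}\,\E_tA_s^2\dd s$.
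\end{definition}

By \eqref{eq:resolve} and Fubini's theorem,
\begin{align}\label{eq:omega}
\Omega_t=t^{a-1}A_t+(a-1)\int_t^\infty s^{a-2}\,\E_tA_s\dd s.
\end{align}
For $0<t\le s$ we have
\begin{align}\label{eq:basic}
\E_tA_s\preceq s^{1-a}\,\Omega_t,\qquad\E_t\Omega_s\preceq\Omega_t,\qquad\Omega_t\preceq\frac4\eps\,t^{-\eps}I_d,\qquad\Omega_0\preceq\frac2\eps\,I_d.
\end{align}
The first three follow from the definition, \eqref{eq:resolve} and \eqref{eq:hyp}. The last follows from \eqref{eq:omega} and $\E A_s\preceq2\min(1,1/s)I_d$, which uses $\Cov(W)\preceq2I_d$.

The next result is a Poincar\'e inequality for quadratic forms, with $\Omega_t$ in place of the covariance.

\begin{proposition}[Quadratic Forms]\label{prop:quad}
For a symmetric matrix $M$, let $Q_t:=\langle W-m_t,M(W-m_t)\rangle$. Then for all $t>0$,
\begin{align*}
\Var_tQ_t\le C\,t^{-a}\tr(M\Omega_tM).
\end{align*}
\end{proposition}

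\subsection{Polynomial Growth and Self-Improvement}

For an integer $q\ge1+2/b$, define
\begin{align*}
\Phi_t:=\tr\Omega_t^q,\qquad\eta_t:=\frac{t^{a-1}\tr(\Omega_t^{q-1}A_t)}{\Phi_t}.
\end{align*}
By \eqref{eq:basic}, $\eta_t\le1$. It is small when the variance in the leading directions of $\Omega_t$ is resolved long after time $t$. The following estimate is the main step.

\begin{proposition}[Polynomial Growth]\label{prop:growth}
For $t>0$, the drift of the It\^o process $\Phi_t$ is at most $Cq^2\eta_t^b\,\Phi_t/t$. In particular, there is $C_1=C_1(K)$ such that
\begin{align}\label{eq:growth}
\E_t\Phi_s\le(s/t)^{C_1q^2}\,\Phi_t\qquad\text{for }0<t\le s.
\end{align}
\end{proposition}

A small covariance that grows only polynomially stays small for a long time. Little variance is resolved in that time, so $\eta_t$ must be small.

\begin{proposition}[Self-Improvement]\label{prop:improve}
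For $t>0$, $\eta_t\le2\big(t^\eps\|\Omega_t\|_{\op}\big)^{c/q}$.
\end{proposition}

Together, the two propositions give a growth rate that is integrable at $t=0$.

\begin{proposition}[Uniform Bound]\label{prop:uniform}
For every $\gamma\in(0,1)$, $\PP\big(\sup_{t\ge0}\|\Omega_t\|_{\op}>e^{C\Lambda(d/\gamma)}\big)\le\gamma$.
\end{proposition}

Theorems~\ref{thm:conc} and \ref{thm:complexity} are deduced from Proposition~\ref{prop:uniform} in Section~\ref{app:main}.

\section{Examples}\label{sec:examples}

\subsection{Below the Threshold: Never Log-Concave}

\begin{example}[Rippled Laplace]
Let $X$ have independent coordinates with density proportional to $e^{-|x|+\alpha\cos x}$, where $0<\alpha<\frac12\log2$. Given $Y_r$, the coordinates of $rX$ are independent. Each has a $1$-strongly log-concave density multiplied by a factor in $[e^{-\alpha},e^{\alpha}]$, and so has variance at most $e^{2\alpha}$. Thus $L_r\le K:=e^{2\alpha}<2$ for all $r$, and a fixed multiple of $X$ has its law in $\cL_K(d)$.

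No Gaussian smoothing of this law is log-concave. In one dimension, $e^{x+2\pi n}p_\sigma(x+2\pi n)$ converges as $n\to\infty$ to a multiple of $\E e^{\sigma Z+\alpha\cos(x-\sigma Z)}$. This function is positive and periodic, and its first Fourier coefficient is nonzero, so it is not log-concave. Hence Theorem~\ref{thm:conc} cannot be reduced to the log-concave case by adding noise, for any $K>1$.
\end{example}

\subsection{At the Threshold: A Hidden Scale}

Gaussian scale mixtures are the standard example of isotropic measures without a thin shell. They are only just outside our class.

\begin{theorem}[Failure at Two]\label{thm:two}
Let $X=\sqrt V\,G$, where $V\sim\mathrm{Unif}[1/2,3/2]$ and $G\sim\mathcal N(0,I_d)$ are independent. Then $\Cov(X)=I_d$ and $L_r(y)\le2$ for all $r>0$ and $y\in\R^d$. However,
\begin{align*}
\Var\|X+Z\|\ge\frac d{240},\qquad\Var\|X\|^2\ge\frac{d^2}{12},\qquad\sup_{0<r\le1}\frac{\E L_r(Y_r)}{r^2}\ge\frac{\sqrt d}{60}.
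\end{align*}
\end{theorem}

\begin{remark}
The noise predictor $y\mapsto\E[Z\mid Y_r=y]$ has Jacobian $I_d-\Cov[rX\mid Y_r=y]$. So $L_r\le2$ says exactly that this predictor is $1$-Lipschitz. By Theorem~\ref{thm:two}, that property alone gives no concentration. By Theorem~\ref{thm:conc}, it is enough to keep the eigenvalues of the Jacobian a fixed distance above $-1$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Anttila et al.(2003)]{abp}
M.~Anttila, K.~Ball, and I.~Perissinaki. The central limit problem for convex bodies. \emph{Trans. Amer. Math. Soc.}, 355, 2003.

\bibitem[Bauerschmidt et al.(2024)]{bbd}
R.~Bauerschmidt, T.~Bodineau, and B.~Dagallier. Stochastic dynamics and the Polchinski equation: an introduction. \emph{Probab. Surv.}, 21, 2024.

\bibitem[Bobkov(2003)]{bobkov}
S.~G. Bobkov. On concentration of distributions of random weighted sums. \emph{Ann. Probab.}, 31, 2003.

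\bibitem[Brascamp and Lieb(1976)]{bl}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem[Brigati and Pedrotti(2025)]{bp}
G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. \emph{Electron. Commun. Probab.}, 30, 2025.

\bibitem[Chen et al.(2026)]{ccdr}
F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

\bibitem[Chen(2021)]{chen}
Y.~Chen. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. \emph{Geom. Funct. Anal.}, 31, 2021.

\bibitem[Chen and Eldan(2022)]{ce}
Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.

\bibitem[Chen and Klartag(2026)]{ck}
Y.~Chen and B.~Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307, 2026.

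\bibitem[Eldan(2013)]{eldan}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.

\bibitem[Guan(2024)]{guan}
Q.~Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.

\bibitem[He et al.(2025)]{hlsz}
Y.~He, Z.~Lei, J.~Shao, and C.~Zhang. Improved sampling algorithms and functional inequalities for non-log-concave distributions. Preprint, 2025.

\bibitem[Kannan et al.(1995)]{kls}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 13, 1995.

\bibitem[Klartag(2007)]{klartag07}
B.~Klartag. A central limit theorem for convex sets. \emph{Invent. Math.}, 168, 2007.

\bibitem[Klartag(2023)]{klartag23}
B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.

\bibitem[Klartag and Lehec(2022)]{kl22}
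B.~Klartag and J.~Lehec. Bourgain's slicing problem and KLS isoperimetry up to polylog. \emph{Geom. Funct. Anal.}, 32, 2022.

\bibitem[Klartag and Lehec(2025)]{kl25}
B.~Klartag and J.~Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.

\bibitem[Klartag and Ordentlich(2025)]{ko}
B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. \emph{IEEE Trans. Inform. Theory}, 71, 2025.

\bibitem[Lee and Vempala(2017)]{lv}
Y.~T. Lee and S.~Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. In \emph{FOCS}, 2017.

\bibitem[Liang et al.(2026)]{ldk}
T.~Liang, K.~Dharmakeerthi, and T.~Koriyama. Denoising diffusions with optimal transport: localization, curvature, and multi-scale complexity. \emph{Trans. Mach. Learn. Res.}, 2026. arXiv:2411.01629.

\bibitem[Liptser and Shiryaev(2001)]{ls}
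R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.

\bibitem[Mikulincer and Shenfeld(2023)]{ms}
D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2327. Springer, 2023.

\bibitem[Milman(2009)]{milman}
E.~Milman. On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.}, 177, 2009.

\end{thebibliography}

\appendix
\section{Proofs}

Section~\ref{app:weighted} proves the five propositions on the weighted covariance. Section~\ref{app:main} deduces Theorems~\ref{thm:conc} and \ref{thm:complexity} from them, and Section~\ref{app:examples} treats the scale mixture.

\subsection{Proofs for Section~\ref{sec:weighted}}\label{app:weighted}

We begin with three routine observations.

\paragraph{Regularity.}
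By \eqref{eq:hyp}, the log-Laplace transform of $\nu_{t,\theta}$ has Hessian at most $(K/t)I_d$ everywhere. So the centered posterior is sub-Gaussian with variance proxy $K/t$. Its moments of order $j$ are therefore $O(t^{-j/2})$, uniformly in $\theta$, with constants depending on $d$ and $j$. For $0<t\le s$,
\begin{align*}
\E_tA_s=\int\E\,A\big(s,\theta+(s-t)w+B_{s-t}\big)\,\nu_{t,\theta}(\mathrm dw)\qquad\text{at }\theta=\theta_t.
\end{align*}
Differentiating both the integrand and the measure in $\theta_k$ gives
\begin{align}\label{eq:grad}
\partial_k(\E_tA_s)_{ij}=\E_t(T_s)_{kij}+\Cov_t\big(W_k,(A_s)_{ij}\big).
\end{align}
By the moment bounds, the first and second $\theta$-derivatives of $\E_tA_s$ are $O(1/s)$, locally uniformly in $(t,\theta)$. The same holds for the $t$-derivative, by the backward Kolmogorov equation. Hence \eqref{eq:omega} may be differentiated under the integral, and $\Omega$ is $C^{1,2}$ on $(0,\infty)\times\R^d$. The process $\Omega_t+\int_0^ts^{a-1}A_s^2\dd s$ is a martingale, so
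\begin{align}\label{eq:sde}
\mathrm d\Omega_t=-t^{a-1}A_t^2\dd t+\sum_k\partial_k\Omega_t\dd\widetilde B_{t,k}\qquad(t>0).
\end{align}

\paragraph{Time Zero.}
The law of $(\theta_t)_{t\le1}$ is absolutely continuous with respect to Wiener measure, so $\cF_{0+}$ is trivial. By backward martingale convergence, $\Omega_t\to\Omega_0$ almost surely as $t\downarrow0$, and $\Var_tg(W)\to\Var g(W)$ for bounded $g$.

\paragraph{Scaling.}
Propositions~\ref{prop:conserve}--\ref{prop:improve} use only \eqref{eq:hyp}. For fixed $t>0$, replace $W$ by $\sqrt t\,W$ and $\theta_u$ by $\theta_{tu}/\sqrt t$. This turns $A_u$ into $tA_{tu}$ and $\Omega_u$ into $t^\eps\Omega_{tu}$, and it preserves \eqref{eq:hyp} and the four statements. It therefore suffices to prove them at $t=1$ when convenient.

\begin{proof}[Proof of Proposition~\ref{prop:conserve}]
For bounded $g$, \eqref{eq:filter} shows that $\Var_sg(W)$ has drift $-\|\Cov_s(g(W),W)\|^2$. By Cauchy--Schwarz,
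\begin{align}\label{eq:cs}
\|\Cov_s(g(W),W)\|^2\le\|A_s\|_{\op}\Var_sg(W).
\end{align}
Thus $s\mapsto s^K\,\E_t\Var_sg(W)$ is nondecreasing. This proves part 1 for bounded $g$, and the general case follows by approximation.

For part 2, work conditionally on $\cF_t$. Conditional expectation maps centered functions of $W$ to centered functions of $\theta_s$. By part 1, this operator has squared $L^2$ norm at most $1-(t/s)^K$, and hence so does its adjoint. Therefore
\begin{align*}
(t/s)^K\Var_tf(\theta_s)\le\E_t\Var\big(f(\theta_s)\mid W,\cF_t\big)\le(s-t)\,\E_t\|\nabla f(\theta_s)\|^2,
\end{align*}
where the last step is the Gaussian Poincar\'e inequality for $B_s-B_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Put $J:=\tr(M\Omega_tM)$ and $u(s):=(\E_t\Var_sQ_s)^{1/2}$ for $s\ge t$. Up to an $\cF_{2s}$-measurable term,
\begin{align*}
Q_s=Q_{2s}+2\big\langle W-m_{2s},\,M(m_{2s}-m_s)\big\rangle.
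\end{align*}
By \eqref{eq:hyp} and \eqref{eq:basic},
\begin{align*}
\E_t\Var_{2s}\big\langle W,M(m_{2s}-m_s)\big\rangle\le\frac K{2s}\,\E_t\|M(m_{2s}-m_s)\|^2\le\frac1s\tr\big(M(\E_tA_s)M\big)\le s^{-a}J.
\end{align*}
Apply Proposition~\ref{prop:conserve} between times $s$ and $2s$, and then the triangle inequality:
\begin{align*}
u(s)\le2^{K/2}\big(u(2s)+2s^{-a/2}\sqrt J\big).
\end{align*}
Iterating $n$ times from $s=t$ gives
\begin{align*}
u(t)\le2^{nK/2}u(2^nt)+4t^{-a/2}\sqrt J\sum_{j\ge0}2^{j(K-a)/2}.
\end{align*}
The series converges because $a>K$. The moment bounds give $u(s)=O(1/s)$, so the first term tends to zero because $K<2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Take $t=1$, and drop the subscript from $A_1,\Omega_1,\Phi_1,\eta_1$. Work in an orthonormal eigenbasis $e_1,\dots,e_d$ of $\Omega$, with eigenvalues $\omega_i$, and write $\omega_{ij}:=\max(\omega_i,\omega_j)$. Define a norm on $3$-tensors by
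\begin{align*}
N(R)^2:=\sum_{k,i,j}\omega_{ij}^{q-2}R_{kij}^2.
\end{align*}
The finite-variation term in \eqref{eq:sde} can only decrease $\Phi$. By It\^o's formula, the drift of $\Phi$ is thus at most
\begin{align*}
\frac q2\sum_{k,i,j}\sum_{l=0}^{q-2}\omega_i^l\omega_j^{q-2-l}(\partial_k\Omega_{ij})^2\le q^2N(\nabla\Omega)^2.
\end{align*}
It suffices to show $N(\nabla\Omega)^2\le C\eta^b\Phi$. By \eqref{eq:omega} and \eqref{eq:grad},
\begin{align}\label{eq:split}
\nabla\Omega=S^1+(a-1)\int_1^\infty s^{a-2}(S^s+G^s)\dd s,
\end{align}
where $S^s:=\E_1T_s$ and $G^s_{kij}:=\Cov_1(W_k,(A_s)_{ij})$. The tensor $S^s$ is fully symmetric, while $G^s$ is symmetric only in $i,j$. Finally, put
\begin{align*}
n(s):=\sum_i\omega_i^{q-1}\,\E_1\|A_se_i\|^2=\E_1\tr(\Omega^{q-1}A_s^2).
\end{align*}
By \eqref{eq:resolve} and the definition of $\Omega$,
\begin{align}\label{eq:n}
\int_1^\infty n(s)\dd s=\sum_k\omega_k^{q-1}A_{kk}=\eta\Phi,\qquad\int_1^\infty s^{a-1}n(s)\dd s=\Phi.
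\end{align}

\emph{Step 1: three slice estimates.} We claim that for all $s\ge1$ and $\lambda>0$,
\begin{align}
\sum_{i,j:\ \omega_{ij}\le\lambda}(S^s_{kij})^2&\le Cs^{-a}\lambda A_{kk}&&\text{for each }k,\label{eq:sliceS}\\
\sum_{i,j:\ \omega_{ij}\le\lambda}(G^s_{kij})^2&\le C\lambda A_{kk}&&\text{for each }k,\label{eq:sliceG1}\\
\sum_j\ \sum_{k:\ \omega_k\le\lambda}(G^s_{kij})^2&\le\lambda\,\E_1\|A_se_i\|^2&&\text{for each }i.\label{eq:sliceG2}
\end{align}

Let $M$ be symmetric and $\cF_1$-measurable. Proposition~\ref{prop:quad} at time $s$ and $\E_1\Omega_s\preceq\Omega$ give
\begin{align}\label{eq:Qs}
\E_1\Var_sQ_s\le Cs^{-a}\tr(M\Omega M).
\end{align}
Since $\E_1\Var_sW_k\le A_{kk}$, it follows that
\begin{align*}
\Big(\sum_{i,j}S^s_{kij}M_{ij}\Big)^2=\big(\E_1\Cov_s(W_k,Q_s)\big)^2\le Cs^{-a}A_{kk}\tr(M\Omega M).
\end{align*}
Choose $M_{ij}=S^s_{kij}\mathbf 1\{\omega_{ij}\le\lambda\}$. Then $\tr(M\Omega M)\le\lambda\sum_{i,j}M_{ij}^2$, and we obtain \eqref{eq:sliceS}.

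Next, the function $\theta\mapsto\tr(MA(s,\theta))$ has gradient $\Cov_s(Q_s,W)$, whose squared norm is at most $(K/s)\Var_sQ_s$. By part 2 of Proposition~\ref{prop:conserve} and \eqref{eq:Qs},
\begin{align*}
\Var_1\tr(MA_s)\le Cs^{K-a}\tr(M\Omega M)\le C\tr(M\Omega M).
\end{align*}
Hence
\begin{align*}
\Big(\sum_{i,j}G^s_{kij}M_{ij}\Big)^2=\Cov_1\big(W_k,\tr(MA_s)\big)^2\le CA_{kk}\tr(M\Omega M),
\end{align*}
and the choice $M_{ij}=G^s_{kij}\mathbf 1\{\omega_{ij}\le\lambda\}$ gives \eqref{eq:sliceG1}.

For \eqref{eq:sliceG2}, let $M$ be any $\cF_1$-measurable matrix. Since $A\preceq\Omega$,
\begin{align*}
\Big(\sum_{j,k}G^s_{kij}M_{jk}\Big)^2=\big(\E_1\langle A_se_i,M(W-m_1)\rangle\big)^2\le\E_1\|A_se_i\|^2\sum_{j,k}\omega_kM_{jk}^2.
\end{align*}
Choose $M_{jk}=G^s_{kij}\mathbf 1\{\omega_k\le\lambda\}$.

\emph{Step 2: the symmetric part.} At the cost of a factor three, we may restrict to triples in which $\omega_k$ is the largest eigenvalue. By \eqref{eq:sliceS} with $\lambda=\omega_k$,
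\begin{align*}
N(S^s)^2\le3\sum_k\omega_k^{q-2}\sum_{i,j:\ \omega_{ij}\le\omega_k}(S^s_{kij})^2\le Cs^{-a}\eta\Phi.
\end{align*}
Since $a<2$, we have $\int_1^\infty s^{a/2-2}\dd s<\infty$. So the $S$-terms in \eqref{eq:split} have total norm at most $C\sqrt{\eta\Phi}$.

\emph{Step 3: the remaining part.} We split the triples at a ratio that depends on $s$. Triples with $\omega_{ij}<s^{-b}\omega_k$ are handled by \eqref{eq:sliceG1} with $\lambda=s^{-b}\omega_k$. Their contribution to $N(G^s)^2$ is at most
\begin{align*}
C\sum_k(s^{-b}\omega_k)^{q-1}A_{kk}=Cs^{-b(q-1)}\eta\Phi\le Cs^{-2}\eta\Phi.
\end{align*}
For the other triples, we may assume $\omega_{ij}=\omega_i$ at the cost of a factor two. By \eqref{eq:sliceG2} with $\lambda=s^b\omega_i$, they contribute at most $2s^bn(s)$. Therefore
\begin{align*}
\int_1^\infty s^{a-2}N(G^s)\dd s\le C\sqrt{\eta\Phi}\int_1^\infty s^{a-3}\dd s+\sqrt2\int_1^\infty s^{a-2+b/2}\sqrt{n(s)}\dd s.
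\end{align*}
The first integral on the right is $1/\eps$. For the second, note that $a-3+2b=-1-b$. By Cauchy--Schwarz, and then H\"older's inequality with \eqref{eq:n},
\begin{align*}
\Big(\int_1^\infty s^{a-2+b/2}\sqrt{n(s)}\dd s\Big)^2\le\int_1^\infty s^{-1-b}\dd s\int_1^\infty s^{a-1-b}n(s)\dd s\le\frac1b\,\eta^{b/(a-1)}\Phi\le\frac1b\,\eta^b\Phi.
\end{align*}
As $\eta\le\eta^b$, Steps 2 and 3 give $N(\nabla\Omega)^2\le C\eta^b\Phi$.

For \eqref{eq:growth}, use $\eta_s\le1$. The process $s^{-C_1q^2}\Phi_s$ is then a nonnegative local supermartingale on $[t,\infty)$, and hence a supermartingale.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:improve}]
Take $t=1$, keep the notation of the previous proof, and put $\omega:=\|\Omega\|_{\op}$. Since $\eta\le1$, we may assume $\omega\le1$. For $s\ge1$ we have $0\preceq A_s\preceq\Omega_s$ by \eqref{eq:basic}, so $\tr A_s^q\le\Phi_s$. H\"older's inequality for traces, Jensen's inequality and \eqref{eq:growth} give
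\begin{align*}
n(s)\le\omega\,\E_1\tr(\Omega^{q-2}A_s^2)\le\omega\,\Phi^{1-2/q}(\E_1\Phi_s)^{2/q}\le\omega\,s^{2C_1q}\,\Phi.
\end{align*}
Use this on $[1,\tau]$, and the second identity in \eqref{eq:n} on $[\tau,\infty)$. Since $a-1\ge1/2$, for every $\tau\ge1$,
\begin{align*}
\eta=\frac1\Phi\int_1^\infty n(s)\dd s\le\omega\,\tau^{2C_1q+1}+\tau^{-1/2}.
\end{align*}
The choice $\tau=\omega^{-1/(2C_1q+3/2)}$ gives $\eta\le2\omega^{1/(4C_1q+3)}\le2\omega^{c/q}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Set
\begin{align*}
x:=\log(16d/\gamma),\qquad q:=\big\lceil\sqrt{x/\log x}\,\big\rceil+\lceil2/b\rceil,\qquad R:=\frac2\eps\Big(\frac{ed}\gamma\Big)^{1/q},
\end{align*}
and let $\tau$ be the first time at which $\|\Omega_t\|_{\op}\ge R$. By Propositions~\ref{prop:growth} and \ref{prop:improve}, for $0<t<\tau$ the drift of $\Phi_t$ is at most $\beta(t)\Phi_t$, where
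\begin{align*}
\beta(t):=C_2q^2\,t^{-1}(t^\eps R)^{c_2/q}
\end{align*}
and $C_2,c_2$ depend only on $K$. Define $t_1$ by $\int_0^{t_1}\beta=1$, that is,
\begin{align*}
t_1^{-\eps}=R\,\Big(\frac{C_2q^3}{c_2\eps}\Big)^{q/c_2}.
\end{align*}
The process $\Phi_{t\wedge\tau}\exp(-\int_0^{t\wedge\tau}\beta)$ is a bounded supermartingale, continuous at $t=0$. By \eqref{eq:basic},
\begin{align*}
R^q\,\PP(\tau\le t_1)\le\E\Phi_{t_1\wedge\tau}\le e\,\Phi_0\le ed\,(2/\eps)^q=\gamma R^q.
\end{align*}
For $t\ge t_1$, \eqref{eq:basic} gives $\|\Omega_t\|_{\op}\le4t_1^{-\eps}/\eps$. So with probability at least $1-\gamma$,
\begin{align*}
\log\sup_{t\ge0}\|\Omega_t\|_{\op}\le\log\max\big(R,\,4t_1^{-\eps}/\eps\big)\le C\Big(\frac xq+q\log q\Big)\le C\sqrt{x\log x}.
\end{align*}
This is the claimed bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

We will twice pass from tails to moments. Suppose $\xi\ge0$ satisfies $\PP(\xi>e^{C\Lambda(d/\gamma)})\le10\gamma$ for all $\gamma\in(0,1)$. Then for every $p\ge1$,
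\begin{align}\label{eq:moments}
\E\xi^p\le\int_0^1e^{pC\Lambda(10d/u)}\dd u\le e^{C_p\Lambda(d)},
\end{align}
where $C_p$ depends only on $C$ and $p$. Indeed, $\Lambda\ge1$, $\Lambda(xy)\le2\Lambda(x)+2\Lambda(y)$, and $\Lambda(10/u)=o(\log(1/u))$ as $u\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
\emph{Part 1.} Let $D=e^{C\Lambda(d/\gamma)}$ be the bound in Proposition~\ref{prop:uniform}. Put $\tau:=\inf\{t:\|\Omega_t\|_{\op}>D\}$, so that $\PP(\tau<\infty)\le\gamma$, and put $t_2:=(\eps/D)^{1/\eps}\le1$. Since $A_t\preceq t^{\eps-1}\Omega_t$,
\begin{align*}
\int_0^{t_2\wedge\tau}\|A_t\|_{\op}\dd t\le Dt_2^\eps/\eps=1.
\end{align*}
Let $v_t:=\Var_tg(W)\le\osc(g)^2/4$. By \eqref{eq:cs}, $v_t\exp(\int_0^t\|A_s\|_{\op}\dd s)$ stopped at $t_2\wedge\tau$ is a bounded submartingale. Hence
\begin{align*}
\Var g(W)\le e\,\E v_{t_2\wedge\tau}\le e\,\E v_{t_2}+\gamma\,\osc(g)^2.
\end{align*}
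By \eqref{eq:curv} at $r=1$, $\nabla^2\log p_1\preceq(K-1)I_d\preceq I_d$. So $\nu_{2,\theta}$ is $1$-strongly log-concave, and the inequality of \citet{bl} gives $v_2\le\E_2\|\nabla g(W)\|^2$. By Proposition~\ref{prop:conserve},
\begin{align*}
\E v_{t_2}\le(2/t_2)^K\,\E\|\nabla g(W)\|^2.
\end{align*}
Since $e(2/t_2)^K\le e^{C\Lambda(d/\gamma)}$ for a larger $C$, part 1 follows.

\emph{Part 2.} We may assume that $0$ is a median of $f(W)$. Fix $\gamma$, let $D'=e^{C\Lambda(d/\gamma)}$ be the constant in part 1, and put $\ell:=2\sqrt{D'}$ and $P(u):=\PP(f(W)>u)$. For $u\ge0$, the function $g:=\min\{1,(f-u)_+/\ell\}$ vanishes at $W$ with probability at least $1/2$. Therefore $\Var g(W)\ge\frac12\E g(W)^2\ge\frac12P(u+\ell)$. Also $\E\|\nabla g(W)\|^2\le P(u)/\ell^2$. Part 1 gives
\begin{align*}
P(u+\ell)\le\tfrac12P(u)+2\gamma,
\end{align*}
and so $P(n\ell)\le2^{-n}+4\gamma$. Take $n=\lceil\log_2(1/\gamma)\rceil$ and repeat the argument for $-f$. After enlarging $C$,
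\begin{align*}
\PP\big(|f(W)|>e^{C\Lambda(d/\gamma)}\big)\le10\gamma.
\end{align*}
By \eqref{eq:moments}, both $\E f(W)^2$ and $\E f(W)^4$ are at most $e^{C\Lambda(d)}$.

\emph{Part 3.} Let $\rho$ be a median of $\|W\|$, so that $\rho^2\le2\E\|W\|^2\le4d$. Apply the last bounds to $f(w)=\|w\|-\rho$:
\begin{align*}
\Var\|W\|^2\le\E\big[f(W)^2(f(W)+2\rho)^2\big]\le2\E f(W)^4+8\rho^2\,\E f(W)^2\le d\,e^{C\Lambda(d)}.
\end{align*}
Since $\E[\|W\|^2\mid X]=\|X\|^2+d$, we have $\Var\|X\|^2\le\Var\|W\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Put $\alpha_p(t):=(\E\|A_t\|_{\op}^p)^{1/p}$. Call $\kappa\in(0,1]$ admissible if, for every $p\ge1$, there is a constant $C'$ depending only on $K,p,\kappa$ such that
\begin{align*}
\alpha_p(t)\le e^{C'\Lambda(d)}\,t^{\kappa-1}\qquad\text{for }0<t\le1.
\end{align*}
Since $A_t\preceq t^{\eps-1}\Omega_t$, Proposition~\ref{prop:uniform} and \eqref{eq:moments} show that $\eps$ is admissible.

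Suppose $\kappa$ is admissible, and put $\kappa':=\min(1,3\kappa/2)$. By \eqref{eq:resolve}, $A_t=\E_tA_1+\int_t^1\E_tA_s^2\dd s$. Minkowski's inequality gives
\begin{align*}
\alpha_p(t)\le2+\int_t^1\alpha_{2p}(s)^2\dd s\le2+e^{C''\Lambda(d)}\int_t^1s^{2\kappa-2}\dd s\le2+e^{C''\Lambda(d)}\frac{t^{\kappa'-1}}{2\kappa-\kappa'}.
\end{align*}
So $\kappa'$ is admissible. After a number of steps depending only on $K$ we reach $\kappa=1$, and thus $\E\|A_t\|_{\op}\le e^{C\Lambda(d)}$ for all $t\le1$.

If $r^2\le1/2$, put $t=r^2/(1-r^2)\le2r^2\le1$. By \eqref{eq:transfer},
\begin{align*}
\E L_r(Y_r)\le t(1+t)\,\E\|A_t\|_{\op}\le4r^2e^{C\Lambda(d)}.
\end{align*}
If $1/2<r^2\le1$, then $L_r\le2\le4r^2$. Finally, $h_\mu(\delta,r)\le\int_0^\infty s_r(u)\dd u=\E L_r(Y_r)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
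Since $\E V=1$, $\Cov(X)=I_d$. Fix $\sigma>0$ and $x\in\R^d$, and put $z:=\|x\|^2/2$ and $k:=d/2-1$. Given $X+\sigma Z=x$, the variable $U:=1/(V+\sigma^2)$ has a density
\begin{align*}
\pi(u)\propto u^{k-1}e^{-zu}\qquad\text{on an interval }[u_0,u_1]\subset(0,\sigma^{-2}).
\end{align*}
Write $\bar u$ for its mean. Differentiating the mixture density twice gives
\begin{align*}
\nabla^2\log p_\sigma(x)=-\bar u\,I_d+\Var_\pi(U)\,xx^\top.
\end{align*}
Since $(u\pi(u))'=(k-zu)\pi(u)$,
\begin{align*}
\bar u-z\Var_\pi(U)=\int_{u_0}^{u_1}\big(u+(u-\bar u)(k-zu)\big)\pi(u)\dd u=\big[u(u-\bar u)\pi(u)\big]_{u_0}^{u_1}\ge0.
\end{align*}
Hence $\|x\|^2\Var_\pi(U)\le2\bar u$, and $\nabla^2\log p_\sigma(x)\preceq\bar uI_d\preceq\sigma^{-2}I_d$. By \eqref{eq:curv}, $L_r\le2$.

For the two variance bounds, condition on $V$. We have $\Var\|X\|^2\ge d^2\Var V=d^2/12$. The function $\sqrt{1+v}$ has derivative at least $1/\sqrt{10}$ on $[1/2,3/2]$, and $(\E\|G\|)^2\ge d/2$. Thus
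\begin{align*}
\Var\|X+Z\|\ge(\E\|G\|)^2\Var\sqrt{1+V}\ge d/240.
\end{align*}

Finally, let $D:=\sup_{r\le1}\E L_r(Y_r)/r^2$. Letting $r\to0$ shows that $D\ge1$, and we may assume $D<\infty$. Observe the process $tX+B_t$, whose posterior covariance has expected operator norm at most $D$ for $t\le1$. Apply \eqref{eq:filter} and \eqref{eq:cs}, with $X$ in place of $W$, to the bounded variable $V$. Its posterior variance is always at most $1/4$. So at $t=1/(6D)$,
\begin{align*}
\E\Var(V\mid Y_{\sqrt t})\ge\frac1{12}-\frac{Dt}4=\frac1{24}.
\end{align*}
On the other hand, the estimator $(\|Y_{\sqrt t}\|^2/d-1)/t$ of $V$ has mean squared error
\begin{align*}
\frac{2\,\E(1+tV)^2}{dt^2}\le\frac4{dt^2}=\frac{144D^2}d.
\end{align*}
Therefore $D^2\ge d/3456$, and $D\ge\sqrt d/60$.
\end{proof}

\end{document}
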